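\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\e}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Uniform-in-Time Total Variation Analysis for\\ Nonconvex Stochastic Gradient Descent on Finite Data Sets}
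\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite data set, each step of stochastic gradient descent (SGD) applies one of finitely many maps, so the algorithm has no evident smoothing effect. Its stationary law can be singular, and for the simplest quadratic loss it is a Bernoulli convolution. In this paper, we consider smooth nonconvex losses with nondegenerate critical points in dimension at least two. Under conditions on finitely many derivatives at the critical points, which hold generically even with two data points, we prove that for \emph{every} sufficiently small step size $\eta$, \emph{every} stationary law has a density, and that SGD converges in total variation from any initial density. The law of the iterates has an expansion to all orders in total variation, uniformly in time after a polynomial burn-in. When the noise covariance is positive definite, the diffusion approximation holds in total variation with error $O(\sqrt\eta)$ for exponentially long times, and for all times if there is one critical point. This rate is optimal. No arithmetic condition on the step size or the data is needed. The main ingredient is a spectral gap at arbitrarily high frequencies, obtained by applying backward error analysis to each mini-batch map on phase space.
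\end{abstract}

\section{Introduction}

Stochastic gradient descent is often studied by replacing it with a stochastic differential equation (SDE). The SDE has a density, and one reads off from it the probabilities of events, or the stationary distribution around a minimum. The algorithm only chooses among finitely many mini-batches. This paper asks whether the density of the SDE describes the algorithm.

Let $\Xi$ be the finite set of mini-batches, and let $\xi\in\Xi$ be drawn with probability $p_\xi>0$. Write $f_\xi:\R^d\to\R$ for the loss on the batch $\xi$, and $f=\E f_\xi$ for the empirical loss. SGD with constant step size $\eta$ is the Markov chain
\begin{equation}\label{eq:sgd}
X_{n+1}=g_{\xi_n}(X_n),\qquad g_\xi(x):=x-\eta\nabla f_\xi(x),
\end{equation}
with i.i.d.\ batches $\xi_n$. Its diffusion approximation \cite{LTE} is
\begin{equation}\label{eq:sde}
\mathrm dX=-\nabla\Big[f+\frac\eta4|\nabla f|^2\Big](X)\,\mathrm dt+\sqrt{\eta\Sigma(X)}\,\mathrm dW,\qquad
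\Sigma:=\E\big[(\nabla f_\xi-\nabla f)^{\otimes2}\big].
\end{equation}
On bounded time intervals, expectations of smooth test functions under \eqref{eq:sgd} and \eqref{eq:sde} agree up to $O(\eta^2)$. Feng, Gao, Li, Liu and Lu \cite{FGLLL} obtained a uniform-in-time estimate near a strongly convex minimum, using a truncated expansion of the Kolmogorov equation. For strongly convex $f$, uniform estimates for the SDE itself followed in \cite{LW,BDE}. The stationary law has been studied through its moments \cite{DDB} and through quantitative Gaussian approximations \cite{Seo,Wang}. A total variation expansion is obtained in \cite{LiWu} for regression with Gaussian errors, where the noise has a density. For separable nonconvex finite sums, the stationary laws are classified in \cite{SZ}.

Example~1 of \cite{FGLLL} shows why total variation is hard for finite sums. For $d=1$ and $f_\pm(x)=\frac12x^2\pm x$, the stationary law is that of $\eta\sum_{n}\pm(1-\eta)^n$, a Bernoulli convolution. It is singular for some $\eta<1/2$ \cite{Erdos} and absolutely continuous for almost all of them \cite{Solomyak}. Which case occurs depends on the arithmetic of $\eta$ \cite{Varju,OpenAI}. To our knowledge, it is still unknown whether the law has a density for all small $\eta$. At any singular parameter, SGD and its diffusion approximation have mutually singular stationary laws. The criteria of \cite{LV,KK} for self-similar measures in higher dimensions rely on spectral gap or separation hypotheses, which are verified there for algebraic parameters.

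\subsection{Main Contribution: Densities and Total Variation Approximation for SGD}

We show that this obstruction disappears for typical losses once $d\ge2$. Our hypotheses (Assumptions~\ref{ass:1} and~\ref{ass:2}) allow several minima, saddle points and degenerate noise, and they do not involve $\eta$. We prove the following for every sufficiently small $\eta$.
\begin{enumerate}[(1)]
\item Every stationary law of \eqref{eq:sgd} has an $L^2$ density. If $X_0$ has a density, the law of $X_n$ converges in total variation (Theorem~\ref{thm:ac}).
\item After polynomially many steps, and then for all time, the law of $X_n$ is a mixture of explicit local expansions around the minima, up to any prescribed power of $\eta$ in total variation (Theorem~\ref{thm:exp}).
\item If $\Sigma>0$ and the initial density is $C^1$ with compact support, the laws of \eqref{eq:sgd} and \eqref{eq:sde} stay within $O(\sqrt\eta)$ in total variation up to time $e^{c/\eta}$. This includes the passage near saddle points. With one critical point the bound holds for all time, and the rate is optimal (Theorem~\ref{thm:sde}).
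\end{enumerate}
Thus the $C^6$ test functions of \cite{FGLLL} are replaced by arbitrary bounded measurable ones, and convexity is removed. The hypotheses hold for regularized logistic regression on almost every data set with at least $2d$ samples. For an analytic loss with additive noise, the main hypothesis holds unless one coordinate decouples from the others.

\subsection{Sketch of the Main Approach}

We expand the forward equation in $\sqrt\eta$ around each minimum. From the truncated series and a global Lyapunov density we build a positive weight $w$ which one step of SGD increases by at most a factor $1+\eta^{N/2}$. Here $N$ is arbitrary. Consequently, a spectral gap on $L^2(w)$ of \emph{any} fixed polynomial size is enough for all our conclusions.

Suppose there is no such gap. Then some function $h$ is almost invariant under each $g_\xi$ separately. Contraction near the minima rules this out for frequencies up to $\exp(\eta^{-C})$. The remaining part of $h$ defines a distribution of positions and frequency directions, which is again almost invariant under each $g_\xi$. Backward error analysis writes $g_\xi$ as the flow of a modified vector field, so the invariance passes to Lie brackets, at a polynomial cost. Brackets that vanish at the minimum act on the frequency direction alone. We obtain a measure on the sphere that is invariant under all their linear parts, and Assumption~\ref{ass:2} says that there is none.

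The last step follows the classical proof of relative property (T) for $\mathrm{SL}_2(\R)\ltimes\R^2$ \cite{Kazhdan,Burger}, with a variant of the microlocal defect measures of \cite{Gerard,Tartar} in place of spectral measures. The closest work on random diffeomorphisms is that of DeWitt and Dolgopyat \cite{DD}, who derive essential spectral gaps for volume-preserving systems from the action on covectors. Systems close to volume-preserving ones are studied in \cite{BLOR,BZ}, and the use of transversality to obtain $L^2$ densities for open sets of systems goes back to \cite{Tsujii}. For SGD the maps tend to the identity, so the gap degenerates, and volume is contracted at a rate far larger than the gap that we can prove. The weight $w$ and the use of brackets are what overcome this.

\subsection{Outline}

Section~\ref{sec:main} contains the theorems and the proofs of the first two results listed above. Section~\ref{sec:ex} verifies the assumptions in examples, and Section~\ref{sec:concl} lists what remains open. The appendices prove the technical lemmas, the spectral gap, and the comparison with the SDE.

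\section{Main Results}\label{sec:main}

Throughout, $d\ge2$ and the following two assumptions are in force.

\begin{assumption}\label{ass:1}
Each $f_\xi$ is smooth, and each of its derivatives of order at least two is bounded. Moreover:
\begin{enumerate}[(1)]
\item $x\cdot\nabla f(x)\ge c|x|^2-C$ for some $c,C>0$;
\item at every critical point $x_*$ of $f$, the Hessian $H=\nabla^2f(x_*)$ is invertible, and the vectors $H^l\nabla f_\xi(x_*)$, $l\ge0$, $\xi\in\Xi$, span $\R^d$.
\end{enumerate}
\end{assumption}

The spanning condition is Kalman's rank condition. It holds if $\Sigma(x_*)>0$, and it is equivalent to $\int_0^1e^{-tH}\Sigma(x_*)e^{-tH}\,\mathrm dt>0$. There are finitely many critical points. We denote the local minima by $x_1,\dots,x_m$ and call the others saddles.

Let $\fg$ be the real Lie algebra generated by the vector fields $\nabla f_\xi$, with $[Y,Z]=DZ\,Y-DY\,Z$, and put
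\[
\fh_j:=\{DY(x_j):\ Y\in\fg,\ Y(x_j)=0\}.
\]
For a matrix $B$, let $V_B$ be the vector field on $\Sph$ whose flow is $\theta\mapsto e^{-tB^\top}\theta/|e^{-tB^\top}\theta|$.

\begin{assumption}\label{ass:2}
For each $j$, no probability measure on $\Sph$ is invariant under the flows of all $V_B$, $B\in\fh_j$.
\end{assumption}

\begin{remark}\label{rmk:crit}
Assumption~\ref{ass:2} holds if, for each $j$, the symmetric matrices in $\fh_j$ have no common eigenvector. Indeed, for symmetric $B$ the function $\theta\cdot B\theta$ strictly decreases along $V_B$ except at eigenvectors of $B$, so an invariant measure is carried by these. Note that $\fh_j$ contains $\sum c_\xi\nabla^2f_\xi(x_j)$ whenever $\sum c_\xi\nabla f_\xi(x_j)=0$.
\end{remark}

We write $\e=\sqrt\eta$ and $\jb x=(1+|x|^2)^{1/2}$. The norm $\|\cdot\|_1$ is the total variation norm of a measure, that is, the $L^1$ norm of its density when there is one. The law of $X_n$ is $\mu_n$. For small $\eta$ each $g_\xi$ is a diffeomorphism, and we set
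\[
S\varphi:=\E[\varphi\circ g_\xi],\qquad T\mu:=\E[(g_\xi)_*\mu].
\]
Thus $\mu_{n+1}=T\mu_n$, and $T$ is a contraction for $\|\cdot\|_1$. On densities, $T\rho=\E[(\rho/\det Dg_\xi)\circ g_\xi^{-1}]$. Constants $c,C>0$ do not depend on $\eta$ or $n$. They, and the meaning of ``small $\eta$'', may depend on the losses and on other fixed parameters, such as the order of an expansion.

Fix $r>0$ such that the balls $B(x_j,2r)$ are disjoint and $\nabla^2f\ge cI$ on them. Put $U_j=B(x_j,r)$ and $U(s)=\bigcup_jB(x_j,s)$. Expanding the squares gives, for small $\eta$ and $x,x'\in U_j$,
\begin{equation}\label{eq:contr}
\E|g_\xi(x)-g_\xi(x')|^2\le(1-c\eta)|x-x'|^2,\qquad
\E|g_\xi(x)-x_j|^2\le(1-c\eta)|x-x_j|^2+C\eta^2 .
\end{equation}

\subsection{Formal Series Expansion and a Spectral Gap}

The three lemmas of this subsection are proved in Appendix~\ref{app:lem}. Let $\phi_t$ be the flow of $-\nabla f$. In coordinates of scale $\e$ that move with this flow, one step of SGD near $y$ is the map
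\[
G_{y,\xi}(z):=\e^{-1}\big(g_\xi(y+\e z)-\phi_\eta(y)\big).
\]
Let $T_y\rho:=\E[(G_{y,\xi})_*\rho]$.

\begin{lemma}\label{lem:step}
There are differential operators $\cA_l(y)$, with coefficients polynomial in $z$ and smooth in $y$, such that for all $K,k\ge0$,
\[
T_y\rho=\rho+\sum_{l=0}^K\e^{l+2}\cA_l(y)\rho+O\big(\e^{K+3}\jb z^{-k}\big),
\]
uniformly for $y$ in a compact set and $\rho$ in a bounded subset of the Schwartz space. Moreover $\int\cA_l(y)\rho=0$, and
\[
\cA_0(y)\rho=\nabla\cdot\big(\nabla^2f(y)z\,\rho\big)+\tfrac12\mathrm{Tr}\big(\Sigma(y)\nabla^2\rho\big).
\]
\end{lemma}

Equations involving $\cA_0$ can be solved explicitly. Put $H_t=\nabla^2f(\phi_t(y))$, let $\Phi_{t,s}$ be the propagator of $\dot z=-H_tz$, and let $\gamma_t$ be the centered Gaussian density with covariance $C_t$, where
\begin{equation}\label{eq:cov}
\dot C_t=-H_tC_t-C_tH_t+\Sigma(\phi_t(y)),\qquad C_0>0 .
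\end{equation}
Every translate $\gamma_t(z+\Phi_{t,s}a)$ solves $\partial_t\rho=\cA_0(\phi_t(y))\rho$. Differentiating in $a$, we see that
\begin{equation}\label{eq:ou}
\mathsf p(\Phi_{t,s}^\top\nabla)\gamma_t\quad\text{solves}\quad\partial_t\rho=\cA_0(\phi_t(y))\rho\quad\text{for every polynomial }\mathsf p .
\end{equation}
Any polynomial multiple of a Gaussian $\gamma$ with integral zero has the form $\mathsf p(\nabla)\gamma$ with $\mathsf p(0)=0$.

Now take $y=x_j$ and $H=\nabla^2f(x_j)$. Let $\omega_{j,0}$ be the centered Gaussian density with covariance $\int_0^\infty e^{-tH}\Sigma(x_j)e^{-tH}\,\mathrm dt$, so that $\cA_0\omega_{j,0}=0$. By \eqref{eq:ou}, the equation $\cA_0\omega=-\mathsf p(\nabla)\omega_{j,0}$ with $\mathsf p(0)=0$ is solved by $\omega=\int_0^\infty\mathsf p(e^{-tH}\nabla)\omega_{j,0}\,\mathrm dt$. We use this formula to define $\omega_{j,l}$ for $l\ge1$, and then the truncated series:
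\begin{equation}\label{eq:series}
\cA_0\omega_{j,l}=-\sum_{i=1}^l\cA_i\omega_{j,l-i},\qquad
W_j^K(x):=\e^{-d}\sum_{l=0}^K\e^l\omega_{j,l}\Big(\frac{x-x_j}\e\Big).
\end{equation}
For $l\ge1$, $\omega_{j,l}$ is a polynomial multiple of $\omega_{j,0}$ with integral zero. It depends on finitely many derivatives of the losses at $x_j$. By Lemma~\ref{lem:step}, for every $k$,
\begin{equation}\label{eq:defect}
|TW_j^K-W_j^K|\le C\e^{K+3-d}\jb x^{-k}.
\end{equation}

Away from the minima we use a Lyapunov density.

\begin{lemma}\label{lem:v}
There are an integer $k_0$, a constant $R_0$ and, for small $\eta$, a function $v$ such that
\[
\e^{k_0}\jb x^{-k_0}\le v\le\jb x^{-d-1},\qquad Tv\le(1-c\eta)v+C\eta\mathbf 1_{U(R_0\e)} .
\]
\end{lemma}

\begin{lemma}\label{lem:w}
Fix an integer $N\ge1$, let $K=N+k_0+d$, and put $w:=\sum_jW_j^K+\e^Nv$. For small $\eta$ we have $\frac12\e^Nv\le w\le C\e^{-d}$ and
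\begin{equation}\label{eq:w}
Tw\le(1+\e^N)w\ \text{ on }\R^d,\qquad Tw\le(1-c\eta)w\ \text{ and }\ w\le2\e^Nv\ \text{ outside }U(r/2).
\end{equation}
Moreover $\int_{U_j}w=1+O(\e^N)$, and $\e^dw(x_j+\e z)\to\omega_{j,0}(z)$ locally uniformly as $\eta\to0$.
\end{lemma}

Let $\|\cdot\|_w$ and $(\cdot,\cdot)_w$ be the norm and inner product of the complex space $L^2(w\,\mathrm dx)$. Let $e_j=\mathbf 1_{U_j}$, and let $\Pi$ be the orthogonal projection onto $\{e_1,\dots,e_m\}^\perp$. The next theorem is our main estimate. The essential point is that $N_0$ does not depend on $N$.

\begin{theorem}\label{thm:gap}
There is an integer $N_0\ge1$, depending only on the losses, with the following property. For every $N>N_0$ and all small $\eta$,
\[
\E\|h\circ g_\xi-\zeta h\|_w^2\ge4\e^{N_0}\|h\|_w^2\qquad\text{whenever }h=\Pi h,\ \zeta\in\mathbb C,\ |\zeta|=1 .
\]
\end{theorem}

The proof occupies Appendix~\ref{app:gap}. By \eqref{eq:w}, $\E\|h\circ g_\xi\|_w^2=\int|h|^2Tw\le(1+\e^N)\|h\|_w^2$. Hence $S$ is bounded on $L^2(w)$. Its adjoint is $S^*h=T(hw)/w$.

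\begin{corollary}\label{cor:gap}
For $N>N_0$, small $\eta$ and all $n\geq 1$,
\[
\|(\Pi S^*\Pi)^n\|\le2(1-\e^{N_0})^n,\qquad \|Se_j-e_j\|_w+\|S^*e_j-e_j\|_w\le C\e^{N/2}.
\]
\end{corollary}

\begin{proof}
For $h=\Pi h$ of norm one and $|\zeta|=1$, Theorem~\ref{thm:gap} gives $2\,\mathrm{Re}(Sh,\zeta h)_w\le2+\e^N-4\e^{N_0}$. So the numerical radius of $\Pi S^*\Pi$ is at most $1-\e^{N_0}$. An operator with numerical radius $a$ has $n$th power of norm at most $2a^n$ \cite{Pearcy}.

The functions $Se_j-e_j$ and $(T(e_jw)-e_jTw)/w$ are bounded by $2$. They are supported within $O(\eta)$ of $\partial U_j$, where $w$ has mass $O(\e^N)$. Also $|Tw-w|\le w$ and $\|Tw-w\|_1=2\int(Tw-w)_+\le C\e^N$. The second bound follows.
\end{proof}

\subsection{Dynamics of SGD in Total Variation}

\begin{theorem}\label{thm:ac}
There is $\eta_0>0$ such that the following holds for every $\eta\in(0,\eta_0]$.
\begin{enumerate}[(i)]
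\item If $\mu_0$ has a density, then $\mu_n$ converges in total variation to a stationary law. The convergence is exponential if the density is bounded and compactly supported.
\item Every stationary law of \eqref{eq:sgd} has a density in $L^2(\R^d)$, and the stationary laws span a finite-dimensional space.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix any $N\ge2N_0+2$.

(i) The map $h\mapsto hw$ identifies $S^*$ with $T$ acting on $L^2(1/w)$. This space embeds continuously and densely in $L^1$. Since $S^*-\Pi S^*\Pi$ has finite rank, the spectrum of $T$ in $\{|\zeta|>1-\e^{N_0}\}$ consists of isolated eigenvalues of finite algebraic multiplicity. Since $T$ contracts $L^1$, there are no eigenvalues with $|\zeta|>1$ and no nontrivial Jordan blocks with $|\zeta|=1$.

Suppose that $S^*h=\zeta h$ with $|\zeta|=1$ and $\|h\|_w=1$. By Corollary~\ref{cor:gap}, $(\zeta-\Pi S^*\Pi)\Pi h=O(\e^{N/2})$, and so $\|\Pi h\|_w\le C\e^{N/2-N_0}\le C\e$. Hence $|(h,e_j)_w|\ge c$ for some $j$. As $(\zeta-1)(h,e_j)_w=(h,Se_j-e_j)_w$, we get $|\zeta-1|<1/2$ for small $\eta$.

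On the other hand, all powers of $\zeta$ are eigenvalues, by the usual Perron--Frobenius argument. Put $\rho=hw=s|\rho|$ with $|s|=1$. We have $|\rho|\le T|\rho|$, and the masses agree, so equality holds. Equality in the triangle inequality gives $(g_\xi)_*\rho=\zeta s\,(g_\xi)_*|\rho|$ for each $\xi$, and therefore $T(s^l|\rho|)=\zeta^ls^l|\rho|$. Thus $|\zeta^l-1|<1/2$ for all $l$, and $\zeta=1$.

It follows that $T^n$ converges exponentially in operator norm to a projection onto the finite-dimensional space $\mathcal I=\{\rho\in L^2(1/w):T\rho=\rho\}$. By density and $L^1$ contraction, $T^n\rho$ converges in $L^1$ to an element of $\mathcal I$ for every $\rho\in L^1$.

(ii) Since $w$ is bounded, it suffices to show that every stationary law $\pi$ lies in $\mathcal I$. We first check that
\begin{equation}\label{eq:conc}
\pi(U(r/2))\to1\quad\text{as }\eta\to0,\text{ uniformly over stationary laws }\pi .
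\end{equation}
Results of this type are classical \cite{FP}. The drift inequality $S|x|^2\le(1-c\eta)|x|^2+C\eta$ gives $\int|x|^2\mathrm d\pi\le C$. Then $\int(Sf-f)\,\mathrm d\pi=0$ gives $\int|\nabla f|^2\mathrm d\pi\le C\eta$. So the mean square distance to the critical set is $O(\eta)$.

Restrict $\pi$ to a small ball around a saddle $x_*$ and pass to the variable $z=(x-x_*)/\e$. These measures are tight. Any limit $\nu$ as $\eta\to0$ has a finite second moment and satisfies $\int\cA_0(x_*)^*\varphi\,\mathrm d\nu=0$ for $\varphi\in C_c^\infty$. By truncation the same holds for $\varphi=(e\cdot z)^2$, where $\nabla^2f(x_*)e=-\lambda e$ with $\lambda>0$ and $e\neq 0$. But then $\cA_0(x_*)^*\varphi=2\lambda(e\cdot z)^2+e\cdot\Sigma(x_*)e$, which is positive by the rank condition. So $\nu=0$, and \eqref{eq:conc} follows.

We now use local contraction along typical trajectories, in the manner of \cite{LeJan}. Let $L=1-c\eta$ on $U(r/2)$ and $L=1+C\eta$ elsewhere. By \eqref{eq:contr},
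\[
\E|g_\xi(x)-g_\xi(x')|^2\le L(x)|x-x'|^2\qquad\text{if }|x-x'|\le r/2 .
\]
By \eqref{eq:conc} we can choose $\eta_0$ so that $\int\log L\,\mathrm d\pi<0$ for all stationary laws. Let $X_0\sim\pi$. The ergodic theorem, applied to each ergodic component, gives $L_n:=\prod_{l<n}L(X_l)\to0$ almost surely.

Let $X_0'$ be uniform in $B(X_0,\sigma)$, and drive $X_n$ and $X_n'$ by the same batches. The process $|X_n-X_n'|^2/L_n$, stopped when $|X_n-X'_n|>r/2$, is a nonnegative supermartingale that starts below $\sigma^2$. With probability at least $1-\sigma$ it stays below $\sigma$. If in addition $\sigma\sup_nL_n\le r^2/4$, it is never stopped and $|X_n-X_n'|\to0$. So the probability $q_\sigma$ that the two chains fail to merge tends to $0$ with $\sigma$.

By (i), the law of $X'_n$ converges to some $\pi_\sigma\in\mathcal I$. Testing against Lipschitz functions bounded by one gives $\|\pi-\pi_\sigma\|_1\le2q_\sigma$. Since $\mathcal I$ is finite-dimensional, $\pi\in\mathcal I$.
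\end{proof}

The formal series describes the law of SGD to all orders, with no upper limit on time.

\begin{theorem}\label{thm:exp}
Let $J\ge0$, and let $\mu_0$ have a bounded, compactly supported density. For small $\eta$,
\[
\sup_{n\ge\eta^{-N_0}}\Big\|\mu_n-\sum_{j=1}^m\mu_n(U_j)\,W_j^J\Big\|_1\le C\eta^{(J+1)/2}.
\]
The same bound holds with $\mu_n$ replaced by any stationary law.
\end{theorem}

\begin{proof}
Take $N=2N_0+2J+2$. Consider any initial law $\mu_0=h_0w$ with $h_0\in L^2(w)$, and write $\mu_n=h_nw$. Put $\bar w_j=e_jw/\int_{U_j}w$. Then $\|\bar w_j-W_j^J\|_1\le C\e^{J+1}$ and
\[
\mu_n=\sum_j\mu_n(U_j)\bar w_j+(\Pi h_n)w .
\]
The coefficients $\mu_n(U_j)$ are at most one. So Corollary~\ref{cor:gap} gives $\|\Pi h_{n+1}-\Pi S^*\Pi h_n\|_w\le C\e^{N/2}$. We iterate this and use $\|hw\|_1\le C\|h\|_w$ to obtain, for all $n\ge0$,
\begin{equation}\label{eq:unif}
\Big\|\mu_n-\sum_j\mu_n(U_j)W_j^J\Big\|_1\le C(1-\e^{N_0})^n\|\Pi h_0\|_w+C\e^{J+1}.
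\end{equation}
For a bounded, compactly supported density, $\|h_0\|_w^2\le C\e^{-N-k_0}$. The first term is then negligible for $n\ge\e^{-2N_0}$. A stationary law belongs to $L^2(1/w)$ by the proof of Theorem~\ref{thm:ac}, and for it we let $n\to\infty$.
\end{proof}

Finally, we compare SGD with the SDE. The proof is in Appendix~\ref{app:sde}.

\begin{theorem}\label{thm:sde}
Suppose that $\Sigma(x)>0$ for all $x$. Let \eqref{eq:sgd} and \eqref{eq:sde} start from the same density $\rho_0\in C_c^1(\R^d)$, and let $\nu_t$ be the law of $X(t)$. For small $\eta$,
\[
\sup_{0\le n\eta\le e^{c/\eta}}\|\mu_n-\nu_{n\eta}\|_1\le C\sqrt\eta .
\]
If $x_1$ is the only critical point of $f$, the supremum may be taken over all $n\ge0$. If in addition $\E[\nabla f_\xi(x_1)^{\otimes3}]\ne0$, then $\lim_{n\to\infty}\|\mu_n-\nu_{n\eta}\|_1\ge c\sqrt\eta$.
\end{theorem}

\begin{remark}
A random initialization is necessary, because $\mu_n$ has finite support when $X_0$ is deterministic. Some restriction on time is necessary in Theorem~\ref{thm:sde} when there are several minima, because SGD may be trapped forever in a well that the SDE eventually leaves; see \cite{SZ}.
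\end{remark}

\begin{remark}
For Theorems~\ref{thm:ac} and~\ref{thm:exp}, the conditions at infinity can be replaced by confinement, as in \cite{FGLLL,LW}. Suppose that all $g_\xi$ map a closed ball around the origin into itself for small $\eta$, and that $x\cdot\nabla f>0$ on its boundary. Replace $f_\xi$ by $\chi f_\xi+q$. Here $\chi$ is a cutoff equal to one on a slightly larger ball, and $q$ is a sufficiently steep radial function that vanishes on the original ball and is quadratic at infinity. This creates no new critical points. The two theorems then apply to laws supported in the ball.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Additive noise]
Let $f_\xi(x)=f(x)+b_\xi\cdot x$, where the vectors $b_\xi$ have mean zero and span $\R^d$. This is the multidimensional form of the schemes simulated in \cite{FGLLL}. Suppose that $f$ is real analytic and that Assumption~\ref{ass:1} holds. Then Assumption~\ref{ass:2} holds unless
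\[
f(x)=f^{(1)}(e\cdot x)+f^{(2)}\big(x-(e\cdot x)e\big)\qquad\text{for some unit vector }e .
\]
Indeed, $\fg$ contains all constant fields, and hence all $\partial^\alpha\nabla f$. So $\fh_j$ contains all $\nabla^2\partial^\alpha f(x_j)$. If $e$ is a common eigenvector of these matrices and $e'\perp e$, then $\partial_e\partial_{e'}f$ vanishes to infinite order at $x_j$, and therefore identically. Remark~\ref{rmk:crit} gives the claim.

In the excluded case, $e\cdot X_n$ is a one-dimensional SGD. For instance, take $b_\xi$ uniform on $\{\pm1\}^2$ and
\[
f(s,t)=\tfrac12(s^2+t^2)+a\big(\cos s+\cos t+\cos(s+t)\big),\qquad|a|<\tfrac13 .
\]
For $a=0$ the stationary law is a product of two Bernoulli convolutions. For each $a\ne0$ it has a density for all small $\eta$. Here the density is due entirely to the nonlinearity.
\end{example}

\begin{example}[Logistic regression]
Consider the sample losses $\ell_i(x)=\log(1+e^{-a_i\cdot x})+\frac\lambda2|x|^2$, $1\le i\le N_s$, with $\lambda>0$ and the labels absorbed into the $a_i$. Use uniform mini-batches of any fixed size less than $N_s$. If $N_s\ge2d$, both assumptions hold for Lebesgue almost every data set.

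To see this, note that the batch gradients and the sample gradients span the same space of vector fields. The minimizer $x_1$ is an analytic function of the data. Let $\mathbf b$ be the $d\times N_s$ matrix with columns $\nabla\ell_i(x_1)$. When $\mathbf b$ has rank $d$, the rank condition holds, and $\ker\mathbf b$ is spanned by the columns $c$ of the analytic matrix $\det(\mathbf b\mathbf b^\top)I-\mathbf b^\top\mathrm{adj}(\mathbf b\mathbf b^\top)\mathbf b$. That the corresponding matrices $\sum c_i\nabla^2\ell_i(x_1)$ have a common eigenvector is an algebraic condition on their entries.

By Remark~\ref{rmk:crit} and analyticity, it suffices to find one data set for which $\mathbf b$ has rank $d$ and there is no common eigenvector. Take $\pm a_1,\dots,\pm a_d$, where the $a_i$ form a basis with no orthogonal pair, and let the other samples be zero. Then $x_1=0$, and the gradients $\mp a_i/2$ cancel in pairs. The resulting matrices $\frac12a_ia_i^\top+2\lambda I$ have no common eigenvector.
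\end{example}

\begin{example}[Generic losses]
Let $|\Xi|\ge2$. Consider the space of jets of $(f_\xi)$ at $0$, of a sufficiently high finite order, subject to $\nabla f(0)=0$. The conditions in Assumptions~\ref{ass:1}(2) and~\ref{ass:2} hold at $0$ outside a proper algebraic subset of this space.

For Assumption~\ref{ass:2} it is enough that the $1$-jets of brackets of bounded length span all affine fields. All the conditions are then maximal rank conditions, so one example suffices. Take $\nabla f_\xi=Hx+c_\xi(b+H'x)$, where the scalars $c_\xi$ have mean zero and are not all zero, $H=\mathrm{diag}(3,3^2,\dots,3^d)$, and $b$ and the symmetric matrix $H'$ have no zero entries. The constant coordinate fields and the elementary off-diagonal linear fields are eigenvectors of $[Hx,\cdot\,]$ with distinct nonzero eigenvalues. Each occurs in $b+H'x$, so each belongs to $\fg$. Together with $Hx$ they generate all affine fields. Finally, $b$ is a cyclic vector for $H$, which gives the rank condition.
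\end{example}

\section{Conclusion}\label{sec:concl}

For typical nonconvex losses in dimension at least two, sampling from a finite data set produces stationary densities at every small step size. These densities are described in total variation by the formal series, and to leading order by the diffusion approximation.

Several questions remain. We prove that the densities are square integrable, but not that they are continuous. The threshold $\eta_0$ comes from a compactness argument and is not explicit, and the exponent $N_0$ is surely not optimal. The method says nothing about $d=1$, where Assumption~\ref{ass:2} always fails. In particular it does not settle the case of Bernoulli convolutions.

\appendix

\section{Proofs of the Technical Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $G_{y,\xi}(z)=z-\e\nabla f_\xi(y+\e z)+\e^{-1}(y-\phi_{\e^2}(y))$. This is smooth in $(\e,y,z)$, including at $\e=0$, where it is the identity. Its Jacobian matrix is $I+O(\e^2)$ uniformly in $z$. So $\jb{G^{-1}_{y,\xi}(z)}\ge c\jb z$, and all derivatives of $G_{y,\xi}^{-1}$ in $(\e,z)$ grow at most polynomially in $z$. At $\e=0$ these derivatives are polynomials in $z$. Taylor's formula in $\e$ for $\rho(G_{y,\xi}^{-1})\det DG_{y,\xi}^{-1}$ now gives an expansion with the stated remainder.

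Since
\[
G_{y,\xi}(z)=z-\e(\nabla f_\xi-\nabla f)(y)-\e^2\nabla^2f_\xi(y)z+O(\e^3\jb z^2),
\]
the term of order $\e$ has mean zero, and the mean of the term of order $\e^2$ is $\cA_0(y)\rho$. Conservation of mass gives $\int\cA_l(y)\rho=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
\emph{Step 1: away from the critical points.} Let $\mathcal C$ be the set of critical values of $f$. For constants $\beta\ge\alpha\ge d+1$ and $\eta\le1/\beta$, put
\[
F(s)=\alpha\sum_{s_*\in\mathcal C}\arsinh\frac{s-s_*}{\beta\eta},\qquad v_0=e^{-F(f)} .
\]
In this step, constants do not depend on $\alpha$ or $\beta$. Write $q=|\nabla f(x)|$ and $D=\beta\eta+\dist(f(x),\mathcal C)$. Then $F'(f(x))\ge\alpha/D$. Within $D/2$ of $f(x)$ we have $F'\le C\alpha/D$ and $|F''|\le C\alpha/D^2$. The critical points are nondegenerate, and $f\asymp q^2\asymp|x|^2$ at infinity. Hence
\[
\jb x\le C(1+q),\qquad\eta(1+q)^2\le CD/\beta,\qquad\dist(f(x),\mathcal C)\le Cq^2 .
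\]
The increment $\Delta_\xi=f(g_\xi^{-1}(x))-f(x)$ equals $\eta\nabla f\cdot\nabla f_\xi+O(\eta^2(1+q)^2)$. Therefore
\[
|\Delta_\xi|\le\frac{CD}\beta,\qquad\E\Delta_\xi\ge\eta q^2-\frac{C\eta D}\beta,\qquad\Delta_\xi^2\le\frac{C\eta q^2D}\beta+\frac{C\eta^2D^2}{\beta^2}.
\]
Let $\beta/\alpha$ be a sufficiently large constant. The ratio $v_0(g_\xi^{-1}(x))/v_0(x)$ is then bounded by a constant, and by Taylor's formula it is at most $1-F'(f(x))\Delta_\xi+C\alpha^2\Delta_\xi^2/D^2$. The Jacobians are $1+O(\eta)$, so
\[
\frac{Tv_0}{v_0}\le1+C\eta-\frac{\alpha\eta q^2}{2D}.
\]
Where $q^2\ge\beta\eta$ we have $q^2/D\ge c$. We now fix $\alpha$ large, and with it $\beta$. For suitable $C_1$ and $R_0$ we obtain
\begin{equation}\label{eq:v0}
Tv_0\le(1-\eta)v_0+C_1\eta\,v_0\sum_{x_*\text{ critical}}\mathbf 1_{B(x_*,R_0\e)} .
\end{equation}

\emph{Step 2: the saddles.} Let $x_*$ be a saddle with Hessian $H$, and let $z_+$ be the projection of $z$ onto the positive eigenspace of $H$. Put $\Theta_\e(z)=v_0(x_*+\e z)/v_0(x_*)$. Locally uniformly,
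\[
\Theta_\e(z)\to\Theta(z):=\exp\Big(-\alpha\arsinh\frac{z\cdot Hz}{2\beta}\Big)\ge c\jb{z_+}^{-2\alpha}.
\]
Since $f(x_*+\e z)-f(x_*)\le C\eta|z|^2$, we also have $\Theta_\e\ge c\jb z^{-k}$ on $\R^d$ for some fixed $k$.

Let $\gamma_t$ be given by \eqref{eq:cov} with $y=x_*$ and $C_0=I$, so that
\[
C_t=e^{-2tH}+\int_0^te^{-sH}\Sigma(x_*)e^{-sH}\,\mathrm ds .
\]
By the rank condition, $C_t\ge cI$ for $t\ge1$. Its largest eigenvalue tends to infinity, and its block on the positive eigenspace of $H$ stays bounded. Thus $\gamma_t(z)\le(\det C_t)^{-1/2}e^{-c|z_+|^2}$, and $\sup\gamma_t/\Theta\to0$ as $t\to\infty$.

Given $\delta>0$, choose $\kappa$ with $\kappa\gamma_0\ge2C_1\Theta$ on $B(0,R_0)$, and then $t$ with $\kappa\gamma_t\le\delta\Theta$. The positive Schwartz function $\rho_*=\kappa\int_0^t\gamma_s\,\mathrm ds$ satisfies $\cA_0(x_*)\rho_*=\kappa(\gamma_t-\gamma_0)$. Lemma~\ref{lem:step} and the two properties of $\Theta_\e$ give, for small $\e$,
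\[
\rho_*\le C\Theta_\e,\qquad T_{x_*}\rho_*-\rho_*\le\eta\big(3\delta-C_1\mathbf 1_{B(0,R_0)}\big)\Theta_\e .
\]
Let $v_1=v_0+\sum_{\text{saddles}}v_0(x_*)\rho_*((x-x_*)/\e)$, with $\delta$ small. Then $v_0\le v_1\le Cv_0$, and \eqref{eq:v0} gives
\[
Tv_1-v_1\le-\tfrac12\eta v_0+C_1\eta v_0\mathbf 1_{U(R_0\e)}.
\]
Finally, $c(\eta/\jb x^2)^{\alpha|\mathcal C|}\le v_0\le C\eta^{-\alpha|\mathcal C|}\jb x^{-d-1}$. So $v=\e^{k'}v_1$ has the required properties for a large fixed $k'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Write $z=(x-x_j)/\e$. For a small $a=a(K)\in(0,1)$, we have $\frac12W_j^0\le W_j^K\le2W_j^0$ when $|z|\le\e^{-a}$. For $|z|>\e^{-a}$, Gaussian decay gives $|W_j^K|\le\e^{N+1}v$. This yields all the claims that do not involve $T$. By \eqref{eq:defect} with $k=k_0$, we have $|TW_j^K-W_j^K|\le C\e^{N+3}v$. Hence Lemma~\ref{lem:v} gives
\[
Tw-w\le\e^{N+2}\big(C\mathbf 1_{U(R_0\e)}-cv\big).
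\]
Since $w\ge1$ on $U(R_0\e)$ and $w\le2\e^Nv$ outside $U(r/2)$, \eqref{eq:w} follows.
\end{proof}

\section{Proof of the Spectral Gap}\label{app:gap}

Choose $\ell$ such that, for every $j$, the space $\{(Y(x_j),DY(x_j)):Y\in\fg\}$ is spanned by brackets of the $\nabla f_\xi$ of length at most $\ell$. Put
\[
M=\ell+2,\qquad\Lambda=\exp(\e^{-M}),\qquad N_0=4M+14 .
\]
We first treat high frequencies near one minimum $x_j$, which we translate to the origin. Write $G_\xi(z)=z-\e\nabla f_\xi(\e z)$ and $B_R=B(0,R)$.

\begin{lemma}\label{lem:high}
Fix $R>0$ and a real $\chi\in C_c^\infty(B_{R+1})$. Along a sequence $\e\to0$, let $u=u_\e$ be bounded in $L^2(\R^d)$ and supported in $B_{R+4}$, and let $|\zeta_\e|=1$. Suppose that
\[
\|u\circ G_\xi-\zeta_\e u\|_{L^2(B_{R+3})}=O(\e^M)\qquad\text{for all }\xi\in\Xi .
\]
Then $\int_{|k|\ge\Lambda^2}|\widehat{\chi u}(k)|^2\,\mathrm dk\to0$.
\end{lemma}

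We use two standard facts \cite[Theorems 18.1.8, 18.1.11 and 18.1.17]{Hormander}. Let $\mathbf S^n$ be the class of symbols with $|\partial_z^\alpha\partial_k^\beta b(z,k)|\le C_{\alpha\beta}\jb k^{n-|\beta|}$. Consider symbols and functions $u$ whose supports in $z$ lie in a fixed ball.
\begin{enumerate}
\item[(P1)] If $b$ ranges over a bounded subset of $\mathbf S^0$, the operators $b(z,D)$ are uniformly bounded on $L^2$.
\item[(P2)] Let $b$ range over a bounded subset of $\mathbf S^1$, and let $\chi_0\in C_c^\infty$. Let $G$ range over diffeomorphisms for which the derivatives of $G$ and $G^{-1}$ of each positive order, and $G(0)$, are uniformly bounded. Put $b^G(z,k)=b(G(z),DG(z)^{-\top}k)$. Then $[b(z,D),\chi_0]$ and $u\mapsto(b(z,D)u)\circ G-b^G(z,D)(u\circ G)$ are uniformly bounded on $L^2$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Let $\cF$ be the space of families $a=a_\e(z,\theta)$ that are bounded in $C^\infty(\R^d\times\Sph)$ and supported in $B_{R'}\times\Sph$, for some $R'<R+2$ independent of $\e$. Fix a smooth $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For $a\in\cF$, put
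\[
a^\sharp(z,k)=a\big(z,k/|k|\big)\,\psi(\e^M\log|k|),\qquad Q(a)=\int\big(a^\sharp(z,D)u\big)\,\bar u\,\mathrm dz .
\]
The symbols $a^\sharp$ are bounded in $\mathbf S^0$, so $Q(a)=O(1)$. They vanish for $|k|\le\Lambda$, so $\Lambda a^\sharp$ is bounded in $\mathbf S^1$. Thus for $b=a^\sharp$ the two operators in (P2) have norm $O(1/\Lambda)$.

\emph{Step 1: invariance under the maps.} For a diffeomorphism $G$ near the identity, define
\[
(\cG_Ga)(z,\theta)=\det DG(z)\ a\Big(G(z),\frac{DG(z)^{-\top}\theta}{|DG(z)^{-\top}\theta|}\Big).
\]
Take $G=G_\xi$, which is $\mathrm{id}+O(\e)$ in $C^\infty$ on bounded sets. Changing variables in the integral and using (P2), we get
\[
Q(a)=\int\det DG\,\big((a^\sharp)^G(z,D)(u\circ G)\big)\,\overline{u\circ G}\,\mathrm dz+O(1/\Lambda).
\]
The function $\log|DG^{-\top}k|-\log|k|$ is homogeneous of degree zero in $k$, and it is bounded in $C^\infty$ on $|k|=1$. Hence $\det DG\,(a^\sharp)^G=(\cG_Ga)^\sharp+O(\e^M)$ in $\mathbf S^0$.

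Let $\chi_0\in C_c^\infty(B_{R+3})$ equal one on $B_{R+2}$. By (P2), the operator $(\cG_Ga)^\sharp(z,D)$ differs from $\chi_0(\cG_Ga)^\sharp(z,D)\chi_0$ by $O(1/\Lambda)$. We may therefore replace $u\circ G$ by $\zeta_\e u$ at a cost $O(\e^M)$. The phase cancels, and
\begin{equation}\label{eq:inv1}
Q(\cG_{G_\xi}a-a)=O(\e^M)\qquad\text{for all }a\in\cF .
\end{equation}

\emph{Step 2: invariance under modified vector fields.} For a vector field $Y$ in the variable $x$, define
\[
\cD_Ya=\nabla_z\cdot\big(\e^{-1}Y(\e z)\,a\big)+V_{DY(\e z)}a ,
\]
where $V_B$ differentiates in $\theta$. This is the generator of $\cG$ along the flow of $\e^{-1}Y(\e z)$. It is a Lie derivative, so $[\cD_Y,\cD_Z]=\cD_{[Y,Z]}$. If $Y$ is bounded in $C^\infty$ near $0$, then $\e\cD_Y$ maps $\cF$ into itself.

Backward error analysis of the Euler method \cite[Section IX.1]{HLW} provides a field
\[
Y_\xi^\eta=-\nabla f_\xi+\eta Y_{\xi,1}+\dots+\eta^MY_{\xi,M}
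\]
whose time-$\eta$ flow equals $g_\xi+O(\eta^{M+1})$ in $C^\infty$ near $0$. Write $\cD_\xi=\cD_{Y^\eta_\xi}$. The operator $\eta\cD_\xi$ maps $\cF$ into $\e\cF$. Taylor's formula along the flow therefore gives
\[
\cG_{G_\xi}a\in\sum_{l<M}\frac{(\eta\cD_\xi)^l}{l!}\,a+\e^M\cF .
\]
Let $\mathsf p$ be the Taylor polynomial of degree $M$ of $t/(e^t-1)$, and put $a'=\mathsf p(\eta\cD_\xi)a\in\cF$. Then $\cG_{G_\xi}a'-a'\in\eta\cD_\xi a+\e^M\cF$. By \eqref{eq:inv1},
\begin{equation}\label{eq:inv2}
Q(\e\cD_\xi a)=O(\e^{M-1})\qquad\text{for all }a\in\cF .
\end{equation}

\emph{Step 3: brackets.} Let $Y$ be a linear combination of brackets of the fields $-\nabla f_\xi$ of length at most $\ell$. Let $Y^\eta=Y+O(\eta)$ be the same expression in the fields $Y_\xi^\eta$. Then $\e^\ell\cD_{Y^\eta}a$ is a finite sum of terms $\e\cD_\xi a''$ with $a''\in\cF$. So \eqref{eq:inv2} gives $Q(\cD_{Y^\eta}a)=O(\e^{M-1-\ell})=O(\e)$. Put $B=DY(0)$. Expanding the coefficients of $\cD_{Y^\eta}$ at the origin, we find
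\begin{equation}\label{eq:inv3}
Q\Big(\e^{-1}Y(0)\cdot\nabla_za+\nabla_z\cdot(Bz\,a)+V_Ba\Big)=O(\e)\qquad\text{for all }a\in\cF .
\end{equation}
By the choice of $\ell$, this holds for every $Y\in\fg$.

The space $\{Y(0):Y\in\fg\}$ contains all $\nabla f_\xi(0)$. It is invariant under $H=\nabla^2f(0)$, because $[Y,\nabla f](0)=HY(0)$. By the rank condition it equals $\R^d$. Multiplying \eqref{eq:inv3} by $\e$, we get $Q(\partial_{z_i}a)=O(\e)$ for all $i$ and all $a\in\cF$. In particular, the middle term of \eqref{eq:inv3} contributes $O(\e)$. Taking $Y$ with $Y(0)=0$, we conclude that
\begin{equation}\label{eq:inv4}
Q(V_Ba)=O(\e)\qquad\text{for all }B\in\fh_j,\ a\in\cF .
\end{equation}

\emph{Step 4: conclusion.} Define positive measures $\lambda_\e$ on $\Sph$, of bounded mass, by
\[
\int\varphi\,\mathrm d\lambda_\e=(2\pi)^{-d}\int\varphi(k/|k|)\,\psi(\e^M\log|k|)\,|\widehat{\chi u}(k)|^2\,\mathrm dk .
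\]
For smooth $\varphi$, commuting one factor $\chi$ by (P2) gives $Q(\chi^2\varphi)=\int\varphi\,\mathrm d\lambda_\e+O(1/\Lambda)$. By \eqref{eq:inv4}, any weak limit $\lambda$ satisfies $\int V_B\varphi\,\mathrm d\lambda=0$ for all smooth $\varphi$ and all $B\in\fh_j$. So $\lambda$ is invariant under the flows of these $V_B$, and Assumption~\ref{ass:2} forces $\lambda=0$. Thus $\lambda_\e(\Sph)\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $N>N_0$, and put $\delta=\e^{N_0/2}=\e^{2M+7}$ and $n=\lceil\e^{-M-3}\rceil$. Note that $n^2\delta\to0$. If the theorem fails, then along a sequence $\e\to0$ there are $h=\Pi h$ and $|\zeta|=1$ with
\begin{equation}\label{eq:almost}
\|h\|_w=1,\qquad\|h\circ g_\xi-\zeta h\|_w\le C\delta\quad\text{for all }\xi .
\end{equation}

\emph{Step 1: localization.} Consider the measure $\mathfrak m=\jb h^2w$. By \eqref{eq:almost}, $\int|\jb h^2\circ g_\xi-\jb h^2|\,w\le C\delta$. Hence
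\[
\int\jb h^2\big((1+\e^N)w-Tw\big)\le C\delta,\qquad\|T\mathfrak m-\jb h^2Tw\|_1\le C\delta .
\]
By \eqref{eq:w}, the first integrand is nonnegative, and outside $U(r)$ it is at least $c\eta\jb h^2w$. It follows that
\[
\mathfrak m(\R^d\setminus U(r))\le C\delta/\eta,\qquad\|T^l\mathfrak m-\mathfrak m\|_1\le Cl\delta\quad(l\ge0).
\]
Start the chain from the finite measure $\mathfrak m$. By a union bound, the trajectories that are outside $U(r)$ at some step $l\le n$ have mass at most $Cn^2\delta=o(1)$. Steps from $U(r)$ have length $O(\eta)$, so every other trajectory stays in a single $U_j$. For these, \eqref{eq:contr} bounds the integral of $|X_n-x_j|^2$ by $C\eta$. Since $T^n\mathfrak m=\mathfrak m+o(1)$, we get
\begin{equation}\label{eq:tight}
\mathfrak m\big(\R^d\setminus U(R\e)\big)\le CR^{-2}+o(1)\qquad\text{for every fixed }R .
\end{equation}

\emph{Step 2: Lipschitz approximation.} Fix $j$ and a small $\beta>0$. Constants below do not depend on $\beta$ unless indicated. Choose $R$ so large that the right side of \eqref{eq:tight} is eventually below $\beta^4/4$. Let $u(z)=h(x_j+\e z)\mathbf 1_{B_{R+4}}(z)$. By Lemma~\ref{lem:w} and \eqref{eq:almost}, $u$ satisfies the hypotheses of Lemma~\ref{lem:high}. Take $0\le\chi\le1$ in that lemma with $\chi=1$ on $B_R$.

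Let $u^\flat$ be the part of $\chi u$ with frequencies $|k|<\Lambda^2$, and put $h^\flat(x)=u^\flat((x-x_j)/\e)$. We have $\|\chi u-u^\flat\|_{L^2}\to0$ and $w\le C\e^{-d}$. So for small $\e$,
\begin{equation}\label{eq:flat}
\int_{U_j}|h-h^\flat|^2w\le\beta^4,\qquad\|\nabla h^\flat\|_\infty\le C_\beta\,\e^{-1}\Lambda^{d+2}.
\end{equation}

\emph{Step 3: coupling.} Note that $\frac12\le\mathfrak m(U_j)\le3$. Let $X_0,X_0'$ be independent, with law $\mathfrak m$ conditioned on $U_j$, and drive both chains by the same batches. With probability $1-o(1)$ they stay in $U_j$ up to step $n$. We make three observations.

First, $(1-c\eta)^{n/2}\le\exp(-c\e^{-M-1}/2)$ beats the Lipschitz constant in \eqref{eq:flat}. So by \eqref{eq:contr}, $h^\flat(X_n)-h^\flat(X_n')\to0$ in probability.

Second, the law of $X_n$ is at most $2T^n\mathfrak m$. By Step~1 and \eqref{eq:flat},
\[
\PP\big(|h(X_n)-h^\flat(X_n)|>\beta\jb{h(X_n)}\big)\le2\beta^2+o(1).
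\]

Third, telescoping \eqref{eq:almost} and using $T^lw\le2w$ for $l\le n$ gives $\int\E_x|h(X_n)-\zeta^nh(x)|^2w(x)\,\mathrm dx\le C(n\delta)^2$. Therefore
\[
\PP\big(|h(X_n)-\zeta^nh(X_0)|>\beta\jb{h(X_0)}\big)\le C\beta^{-2}(n\delta)^2=o(1).
\]

The last two bounds also hold for $X'$. Hence, with probability at least $1-5\beta^2$,
\[
|h(X_0)-h(X_0')|\le4\beta\big(\jb{h(X_0)}+\jb{h(X_0')}\big).
\]
By Fubini's theorem there are $a\in\mathbb C$ and $E\subset U_j$ with $\mathfrak m(U_j\setminus E)\le C\beta^2$ and $|h-a|\le4\beta(\jb h+\jb a)$ on $E$. For small $\beta$ this implies $\jb a\le2\jb h$ and $|h-a|\le12\beta\jb h$ on $E$. Since $\int_Ew\ge\frac12$, the first of these gives $|a|\le C$. Thus $\int_{U_j}|h-a|^2w\le C\beta^2$.

But $h$ is orthogonal to $e_j$, so $\int_{U_j}|h|^2w\le C\beta^2$. Summing over $j$ and using Step~1 gives $1=\|h\|_w^2\le C\beta^2+o(1)$. This is a contradiction for small $\beta$.
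\end{proof}

\section{Proof of the Diffusion Approximation in Total Variation}\label{app:sde}

We prove Theorem~\ref{thm:sde}. Let $P_t$ be the evolution of laws under \eqref{eq:sde}. For $C_t$ as in \eqref{eq:cov}, let $\Gamma_{y,t}$ be the Gaussian law with mean $\phi_t(y)$ and covariance $\eta C_t$. Write $\Gamma_y=\Gamma_{y,0}$.

\medskip
\emph{Step 1: Gaussian initial laws.} Fix $C_0>0$. We claim that
\begin{equation}\label{eq:gauss}
\|T^n\Gamma_y-\Gamma_{y,n\eta}\|_1+\|P_{n\eta}\Gamma_y-\Gamma_{y,n\eta}\|_1\le C\e
\end{equation}
in two cases: (a) $y$ lies in a fixed compact set and $n\eta\le2$; (b) $y\in U(r/2)$ and $n\eta\le1/\e$.

Write $\cA_1(\phi_s(y))\gamma_s=\mathsf p_s(\nabla)\gamma_s$ with $\mathsf p_s(0)=0$, and put $\omega_t=\int_0^t\mathsf p_s(\Phi_{t,s}^\top\nabla)\gamma_t\,\mathrm ds$. By \eqref{eq:ou}, $\partial_t\omega_t=\cA_0\omega_t+\cA_1\gamma_t$. In both cases $C_t$ and $C_t^{-1}$ are bounded, and in case (b) we have $\|\Phi_{t,s}\|\le e^{-c(t-s)}$. So $\gamma_t$, $\omega_t$ and their first two time derivatives are bounded in the Schwartz space. By Lemma~\ref{lem:step}, $\rho_t=\gamma_t+\e\omega_t$ satisfies $\|T_{\phi_t(y)}\rho_t-\rho_{t+\eta}\|_1\le C\e^4$. Summing over at most $\e^{-3}$ steps bounds the first term in \eqref{eq:gauss}.

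In the variable $z=(x-\phi_t(y))/\e$, the forward operator of \eqref{eq:sde} acts on Schwartz functions as $\cA_0+\e\tilde\cA_1+O(\e^2)$. Here $\tilde\cA_1$ has polynomial coefficients and $\int\tilde\cA_1\rho=0$. The same construction with $\tilde\cA_1$ leaves a residual $O(\e^2)$ in $L^1$. Duhamel's formula then bounds the second term.

\medskip
\emph{Step 2: starting near a minimum.} We claim that
\begin{equation}\label{eq:local}
\|T^n\Gamma_y-P_{n\eta}\Gamma_y\|_1\le C\e\qquad\text{for }y\in B(x_j,r/2),\ n\eta\le e^{c/\eta}.
\end{equation}
For $n\le\e^{-3}$ this follows from \eqref{eq:gauss}. At $n=\lfloor\e^{-3}\rfloor$ both laws are within $C\e$ of $W_j^0$. So it suffices to show that $T^nW_j^0$ and $P_{n\eta}W_j^0$ stay within $C\e$ of $W_j^0$.

Let $\Psi(x)=\exp(\beta|x-x_j|^2/\eta)$, with $\beta>0$ small. On $U_j$ we have $S\Psi\le\Psi\exp(-c|x-x_j|^2+C\eta)$, and hence $S\Psi\le\Psi+C$. Likewise, the generator of \eqref{eq:sde} applied to $\Psi$ is at most $C$ on $U_j$. By optional stopping, for each fixed $s\le r$ there is $c>0$ such that, for both processes,
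\begin{equation}\label{eq:exit}
\PP_x\big(\text{the process leaves }B(x_j,s)\text{ before time }e^{c/\eta}\big)\le e^{-c/\eta}\qquad\text{for }x\in B(x_j,s/2).
\end{equation}
For SGD, apply \eqref{eq:unif} with $J=0$ to the initial law $\bar w_j$. This law has $\Pi h_0=0$ and is within $C\e$ of $W_j^0$. Together with \eqref{eq:exit}, this gives $\|T^nW_j^0-W_j^0\|_1\le C\e$.

For the SDE, \eqref{eq:exit} allows us to modify the coefficients outside $U_j$. We interpolate smoothly to the drift $-(x-x_j)$ and to $\Sigma=I$ outside $B(x_j,2r)$. In the variable $z=(x-x_j)/\e$, the function $1+|z|^2$ then satisfies a geometric drift condition, uniformly in $\e$. On each fixed ball the coefficients are uniformly smooth and elliptic, so the time-one transition density is bounded below there, uniformly in $\e$.

Harris' theorem \cite{HM} states that a geometric drift condition, together with a minorization on a large sublevel set, gives exponential convergence in weighted total variation, with constants depending only on these data. Thus the modified SDE started from $W_j^0$ is within $Ce^{-ct}$ of its stationary law at time $t$. By \eqref{eq:gauss} with $\Gamma_y=W_j^0$, it is also within $C\e$ of $W_j^0$ up to time $1/\e$. So it stays within $C\e$ of $W_j^0$ afterwards, and \eqref{eq:local} follows.

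If $x_1$ is the only critical point, then \eqref{eq:local} holds for all $n$. For SGD, comparing masses in \eqref{eq:unif} gives $\mu_n(U_1)=1-O(\e)$ without using \eqref{eq:exit}. For the SDE no modification is needed, because $1+(f-\min f)/\eta\asymp1+|z|^2$ satisfies the drift condition on all of $\R^d$.

\medskip
\emph{Step 3: escape of the gradient flow from the saddles.} Let $\cK=\{f\le a\}$, where $a$ exceeds all critical values and $\cK$ contains the support of $\rho_0$. We claim that
\begin{equation}\label{eq:escape}
\mathrm{Leb}\{y\in\cK:\phi_t(y)\notin U(r/4)\}\le Ce^{-ct}.
\end{equation}
Place a small ball around each saddle, and let $e$ be an unstable eigenvector there. By the invariance of the unstable cone, two orbits whose initial points differ by a multiple of $e$ separate exponentially while both remain in the ball. By Fubini's theorem, the points whose orbits remain in the ball for time $t$ form a set of measure at most $Ce^{-ct}$.

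Call an interval $[l,l+1]$, $l\in\mathbb N$, \emph{active} if at some time in it the orbit is outside these balls and outside $U(r/4)$. On an active interval $f$ decreases by a fixed amount. So there are at most $m_0$ active intervals, with $m_0$ independent of $y\in\cK$.

Suppose that $\phi_t(y)\notin U(r/4)$. As $U(r/4)$ is forward invariant, the orbit has not entered it. Fix a large integer $L$ and let $\tau=\lfloor tL^{-m_0-1}\rfloor$; we may assume $\tau\ge1$. One of the intervals $[\tau L^i,\tau L^{i+1}]$, $0\le i\le m_0$, contains no active interval, and during it the orbit stays in one saddle ball. The Jacobian of $\phi_s^{-1}$ is at most $e^{Cs}$. So for each $i$ such points $y$ have measure at most $C\exp(C\tau L^i-c(L-1)\tau L^i)\le Ce^{-\tau}$. This proves \eqref{eq:escape}.

\medskip
\emph{Step 4: general initial densities.} Let $n_1=\lceil1/\eta\rceil$ and $t_1=n_1\eta$. Since $\Sigma>0$, there is $c_0>0$ such that $C_{t_1}\ge c_0I$ for all $y\in\cK$, whatever $C_0$ is. Take $C_0=c_0I$. Then $\Gamma_{y,t_1}=\E\,\Gamma_{y'}$, where $y'=\phi_{t_1}(y)+\e Z$ and $Z$ is centered Gaussian with covariance $C_{t_1}-c_0I$. We condition $Z$ on $|Z|\le\e^{-1/2}$, which changes this identity by $o(\e)$.

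Iterating $y\mapsto y'$ from $y_0\sim\rho_0$ gives a Markov chain $y_l$. It stays in $\cK$, because $\phi_1(\cK)$ lies in the interior of $\cK$ and is forward invariant. Let $\sigma$ be the first $l$ with $y_l\in U(r/2)$, and let $l_1=\lceil\log^2\e\rceil$. We have $\|\rho_0-\E\,\Gamma_{y_0}\|_1\le C\e$, since $\rho_0\in C_c^1$. We use case (a) of \eqref{eq:gauss} on each block of $n_1$ steps before $\min(\sigma,l_1)$, and \eqref{eq:local} after $\sigma$. On the time range of \eqref{eq:local} this gives
\begin{equation}\label{eq:total}
\|\mu_n-\nu_{n\eta}\|_1\le C\e\big(1+\E\min(\sigma,l_1)\big)+2\,\PP(\sigma>l_1).
\end{equation}

For $l\le c\log(1/\e)$ we have $|y_l-\phi_{lt_1}(y_0)|\le e^{Cl}\e^{1/2}<r/4$. By \eqref{eq:escape} and monotonicity, $\PP(\sigma>l)\le Ce^{-cl}+C\e^c$ for all $l$. Hence $\E\min(\sigma,l_1)\le C$.

It remains to bound $\PP(\sigma>l_1)$. By Lemma~\ref{lem:v} and induction, SGD killed on entering $U(R_0\e)$ has density at most $C\e^{-k_0}(1-c\eta)^nv$ after $n$ steps. Together with \eqref{eq:exit}, this gives $\mu_{l_1n_1}(\R^d\setminus U(r/4))\le\e$. The block comparison that led to \eqref{eq:total} also shows that
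\[
\mu_{l_1n_1}\ge\E\big[\mathbf 1_{\sigma>l_1}\Gamma_{y_{l_1}}\big]
\]
up to an error of norm $C\e(1+\E\min(\sigma,l_1))\le C\e$. For $y\notin U(r/2)$ we have $\Gamma_y(U(r/4))\le\frac12$. Therefore $\PP(\sigma>l_1)\le C\e$, and \eqref{eq:total} proves both upper bounds.

\medskip
\emph{Step 5: optimality.} Let $x_1$ be the only critical point. By Theorems~\ref{thm:ac} and~\ref{thm:exp}, $\mu_n$ converges to a law equal to $W_1^1+O(\e^2)$. Define $\tilde\omega_{1,1}$ and $\tilde W_1^1$ by \eqref{eq:series}, with $\tilde\cA_1$ in place of $\cA_1$. Duhamel's formula gives $\|P_t\tilde W_1^1-\tilde W_1^1\|_1\le C\e^2t$. Harris' theorem at $t=\log^2\e$ then shows that the limit of $\nu_t$ is $\tilde W_1^1+o(\e)$.

Comparing the Taylor expansions of $S$ and of the generator of \eqref{eq:sde} at $x_1$ gives
\[
\cA_1-\tilde\cA_1=\tfrac16\,\E\big[(\nabla f_\xi(x_1)\cdot\nabla)^3\big].
\]
If the third moment is nonzero, then $\cA_0(\omega_{1,1}-\tilde\omega_{1,1})=-(\cA_1-\tilde\cA_1)\omega_{1,0}\ne0$. So the two limits are at distance $\e\|\omega_{1,1}-\tilde\omega_{1,1}\|_1+o(\e)\ge c\e$. \qed

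\end{document}
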